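\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EP}{\mathcal{E}_P}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Env}{\operatorname{Env}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Ham}{\operatorname{Ham}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Minimax Sample Complexity of State--Action-Rectangular Robust
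Q-Learning in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a state--action-rectangular uncertainty set, the robust Q-function is
nonlinear in the features even when the nominal MDP is linear. Model-free
guarantees have therefore changed the uncertainty set, or assumed that robust
Bellman updates and their dual solutions can be represented. We show that
neither step is needed. We give a model-free algorithm for every
$f$-divergence ball whose only representation requirement concerns the nominal
kernel, and we prove that its error from a single trajectory is minimax optimal
up to logarithms. For a $\chi^2$ ball of radius $\delta\ge1$, dimension $d$,
feature coverage $\mu$, and horizon $H=(1-\gamma)^{-1}$, an $\epsilon$-optimal
robust policy takes $\widetilde\Theta(d\delta^2H^8/(\mu\epsilon^4))$ transitions
of a fixed behavior policy. With a simulator, it takes
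$\widetilde\Theta(d^2\delta H^4/\epsilon^2)$ adaptive queries. In high
dimension, no set of queries chosen in advance improves on $\epsilon^{-4}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A robust policy is one that performs well against every transition kernel near
the nominal kernel from which its training data come. In the standard
formulation, the kernel may move within a divergence ball separately at each
state--action pair \cite{iyengar,nilim}. We ask whether such a policy can be
learned in a large state space under the same structural assumption that makes
the nominal problem learnable, and at what cost.

Mandal, Murthy, and Srikant \cite{mandal} studied this formulation for $\chi^2$
balls, linear features, and one continuing trajectory. Their algorithm reaches
accuracy $\epsilon$ after $\widetilde O(\epsilon^{-6})$ transitions, provided
that three function classes represent, respectively, the robust Bellman updates,
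their dual maximizers, and an associated scale function. The non-robust
counterpart of this requirement \cite{chen-target} holds in every linear MDP
\cite{jin-linear}. The robust requirement does not: Section~\ref{sec:interpret}
gives a two-dimensional linear MDP in which every linear Q-function has error
of order $H$. For this reason, work on robust linear MDPs has replaced the
standard uncertainty set with one adapted to the features \cite{ma,liu-xu,wang-shi-chi}.

We keep the standard set and assume only that the nominal kernel is linear, or
nearly so. Three difficulties arise.

The first concerns representation. The robust Q-function and the dual
maximizers are nonlinear. We approximate instead the \emph{shortfall}
$\E[(y-V(S'))_+\mid s,a]$ on a grid of levels $y$. At each level this is a
nominal expectation, so it is linear in the features. Together, the levels
determine the robust Bellman target for every $f$-divergence.

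The second concerns the horizon. Estimating each Bellman target afresh wastes a
factor $H$, while reusing data calls for uniform convergence over a nonlinear
class of value functions. We lower the value function by at most one grid step
per block and estimate only the resulting change in the shortfall. The
estimation noise then adds up as a martingale.

The third concerns rare events. A $\chi^2$ adversary raises a probability $p$ to
about $\sqrt{\delta p}$. Linear regression predicts $p$ with additive error
$n^{-1/2}$ even when $p=0$, which gives a robust error of $n^{-1/4}$. We prove
that this loss is unavoidable under a fixed behavior policy. With a simulator,
it can be removed by weighting the regression at each level by the inverse
probability of falling below that level. These probabilities are monotone in
the level, and we show that $\widetilde O(d)$ query points therefore serve all
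levels at once.

\subsection{Contributions}

Let $h(p)$ be the largest probability that the adversary can give to an event
of nominal probability $p$. This function governs both of our results.

\textbf{1) The minimax error from one trajectory, for every $f$-divergence.}
Under the mixing and feature-conditioning assumptions of \cite{mandal}, our
algorithm has Q-function error and policy loss of order
\[
H^2\,h\big(\widetilde O(\sqrt{d/(\mu n)})\big)
\]
after $n$ transitions of a linear MDP (Theorem~\ref{thm:trajectory}). Neither
this bound nor the running time depends on the number of states. For a general
MDP there is one further term, which measures nonlinearity of the nominal
kernel alone. A lower bound matches the dependence on $n$, $d$, $\mu$, $H$, and
the uncertainty set simultaneously, over the range of $\mu$ specified in
Theorem~\ref{thm:lower}(a).

\textbf{2) The minimax rate with a simulator, and an adaptivity gap.}
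With adaptive queries, the same outer iteration needs
$\widetilde O(d^2(1+\delta)H^4/\epsilon^2)$ samples for a $\chi^2$ ball. This is
optimal for every radius bounded away from zero, and analogous matching bounds
hold for Cressie--Read balls of order $k<2$ (Theorems~\ref{thm:simulator}
and~\ref{thm:lower}(b)). Queries fixed in advance need order $\epsilon^{-4}$
samples, or a number exponential in $d$ (Theorem~\ref{thm:lower}(c)). Thus
adaptivity changes the exponent of $\epsilon$. It does not do so in tabular
$\chi^2$-robust MDPs \cite{shi} or in non-robust linear MDPs \cite{kitamura}.

\subsection{Related Work}

\textbf{Robust MDPs and tabular learning:}
Rectangular robust MDPs go back to \cite{iyengar,nilim}. With a simulator and
$\delta\gtrsim1$, Shi et al.\ \cite{shi} show that the tabular $\chi^2$ problem
has sample complexity $\widetilde\Theta(|\cS||\cA|\delta H^4/\epsilon^2)$.
Tabular model-free methods for trajectory data include \cite{liang} for
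Cressie--Read balls and \cite{jiao} for total variation. Duchi and Namkoong
\cite{duchi} identify the role of rare events in estimating a single robust
expectation.

\textbf{Robust RL with function approximation:}
One approach assumes that a projected robust Bellman operator contracts
\cite{tamar}. A second changes the uncertainty set. Zhou et al.\ \cite{zhou-nac}
design sets that admit unbiased targets. The $d$-rectangular sets of
\cite{goyal,ma,liu-xu,wang-shi-chi} perturb the factors of a linear MDP with
features in the simplex, which keeps the robust Q-function linear. Ma et al.\
\cite{ma} motivate them by showing that linear projection of
$(s,a)$-rectangular values can misrank actions. A third approach keeps the
standard set, but assumes robust Bellman completeness and a class containing the
dual solutions \cite{panaganti,ghosh,mandal}. Model-based methods
\cite{blanchet} pay for the complexity of a class of entire kernels, which for
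linear MDPs grows with $|\cS|$. To our knowledge, no earlier result gives
vanishing error for $(s,a)$-rectangular $\chi^2$ uncertainty in every linear MDP
with a sample size independent of $|\cS|$.

\textbf{Techniques from other settings:}
The conjugacy between shortfalls and integrated quantiles is from
\cite{ogryczak}, and the quantile form of a divergence ball is from the theory
of law-invariant risk measures \cite{kusuoka,shapiro}. Shortfall regression has
been used for iterated CVaR in linear mixture MDPs \cite{chen-cvar}. Limiting
the step of value iteration and estimating increments is the idea of truncated
variance reduction for tabular MDPs \cite{jin-truncated}. Our trajectory
regression is stochastic gradient descent in reverse order \cite{agarwal},
written with predictable gains as in \cite{deshpande}. Variance-weighted design
attains the non-robust rate $d^2H^3/\epsilon^2$ \cite{kitamura}, and determinant
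arguments for core sets appear in \cite{yin}. Our hard instances adapt the
hypercube constructions of \cite{zhou-mixture,weisz}.

Table~\ref{tab:comparison} compares the closest guarantees.

\begin{table}[t]
\centering
\caption{Closest guarantees. Rates are for $\chi^2$ balls with $\delta\ge1$;
mixing terms are omitted.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Uncertainty & Data & Representation requirement & Guarantee\\
\midrule
Shi et al.\ \cite{shi} & $(s,a)$-rectangular & Simulator & Tabular &
$\widetilde\Theta(|\cS||\cA|\delta H^4\epsilon^{-2})$\\
Ma et al.\ \cite{ma} & $d$-rectangular & Offline & Linear MDP, simplex features &
Finite-sample bound (KL)\\
Ghosh et al.\ \cite{ghosh} & $(s,a)$-rectangular & Episodes &
Robust completeness, dual class & Regret bound\\
Mandal et al.\ \cite{mandal} & $(s,a)$-rectangular & Trajectory &
Robust completeness, dual and scale classes & $\widetilde O(\epsilon^{-6})$\\
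\midrule
\textbf{This paper} & $(s,a)$-rectangular & Trajectory & Linear nominal MDP &
$\widetilde\Theta(d\mu^{-1}\delta^2H^8\epsilon^{-4})$\\
\textbf{This paper} & $(s,a)$-rectangular & Simulator & Linear nominal MDP &
$\widetilde\Theta(d^2\delta H^4\epsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Robust Bellman Operator}
\label{sec:model}

Let $(\cS,\cA,P_0,r,\gamma)$ be a discounted MDP with finite state and action
sets, and put $H=(1-\gamma)^{-1}$. For a pair $i=(s,a)$, write
$P_i=P_0(\cdot\mid i)$. The kernel is unknown. The reward $r(i)\in[0,1]$ is
known and otherwise arbitrary; Section~\ref{sec:implementation} treats unknown
linear rewards.

\subsection{Rectangular $f$-Divergence Uncertainty}

Fix $\delta\ge0$ and a lower semicontinuous convex function
$f:[0,\infty)\to\R\cup\{\infty\}$ with $f(1)=0$. For $q\ll p$, let
$D_f(q\|p)=\sum_{s':p(s')>0}p(s')f(q(s')/p(s'))$. Define
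\begin{equation}
\sigma_i(V)=\inf\{q^\top V:\ q\ll P_i,\ D_f(q\|P_i)\le\delta\},
\qquad
(\cT V)(s)=\max_a\{r(s,a)+\gamma\sigma_{s,a}(V)\},
\end{equation}
where $q$ ranges over probability vectors. For a stationary policy $\pi$, define
$\cT^\pi$ by averaging over $a\sim\pi(\cdot\mid s)$ in place of the maximum.
Both operators are monotone, and adding a constant $c$ to $V$ adds $\gamma c$ to
the result. They are therefore $\gamma$-contractions in $\ell_\infty$. Their
fixed points $V^*$ and $V^\pi$ are the robust value functions
\cite{iyengar,nilim}, and $Q^*(i)=r(i)+\gamma\sigma_i(V^*)$.

\subsection{Amplification of Rare Events}

For $0<p<1$, let
\begin{equation}
h(p)=\sup\{q\in[0,1]:\ D_f(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\delta\}.
\end{equation}
Set $h(0)=0$, and $h(p)=1$ for $p\ge1$. Then $\min\{p,1\}\le h(p)\le1$. Joint
convexity of $D_f$ makes $h$ concave on $[0,\infty)$. Hence $h$ is
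nondecreasing and $h(cp)\ge c\,h(p)$ for $c\in[0,1]$. We also use
\begin{equation}
\bar h(p)=\sum_{l\ge0}2^{-l}h(4^lp).
\end{equation}

For the $\chi^2$ ball, $f(x)=(x-1)^2$, and for $p\in[0,1]$,
\begin{equation}
h(p)=\min\big\{1,\ p+\sqrt{\delta p(1-p)}\big\}
\asymp\min\big\{1,\ p+\sqrt{\delta p}\big\},
\qquad h(p)\le\sqrt{(1+\delta)p}.
\label{eq:h-chi}
\end{equation}
At a fixed radius $\delta>0$, the Cressie--Read ball of order $k\in(1,2)$ has
$h(p)\asymp\bar h(p)\asymp p^{1-1/k}$, and the KL ball has
$h(p)\asymp\bar h(p)\asymp1/\log(e/p)$.

\section{A Shortfall Reformulation and Function Approximation}
\label{sec:shortfall}

Fix an integer $T\ge2$. A distribution function $F$ supported on
$\{0,\dots,T\}$ has the \emph{shortfall sequence}
\[
G(j)=\E_{X\sim F}[(j-X)_+]=\sum_{l=0}^{j-1}F(l),\qquad j=0,\dots,T.
\]
The set $\cG$ of shortfall sequences consists of the convex sequences with
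$G(0)=0$ and increments in $[0,1]$. Let $F^{-1}(u)=\min\{j:F(j)\ge u\}$. For
$p\in[0,1]$, define
\begin{equation}
L_G(p)=\max_{0\le j\le T}\{pj-G(j)\}
=\sum_{l=0}^{T-1}(p-F(l))_+=\int_0^pF^{-1}(u)\,du\ \in[0,Tp].
\label{eq:lorenz}
\end{equation}
For $p>0$, the maximum is attained at $j=F^{-1}(p)$. Let $\cW$ be the set of
nonincreasing probability densities $w$ on $(0,1)$ with $\int_0^1f(w)\le\delta$,
and put
\[
\sigma[G]=\inf_{w\in\cW}\int_0^1F^{-1}(u)w(u)\,du .
\]

\begin{lemma}[Shortfall representation]
\label{lem:representation}
If $v:\cS\to\{0,\dots,T\}$ and $G(j)=\E_{S'\sim P_i}[(j-v(S'))_+]$, then
$\sigma_i(v)=\sigma[G]$. Moreover, let $G,\widetilde G\in\cG$, and suppose that
$L_G(p)-L_{\widetilde G}(p)\le\sum_lc_l\min\{p,p_l\}$ on $[0,1]$ for finitely
many $c_l,p_l\ge0$. Then $\sigma[G]-\sigma[\widetilde G]\le\sum_lc_lh(p_l)$.
\end{lemma}

\begin{proof}
Partition $(0,1)$ into intervals of lengths $P_i(s')$, in increasing order of
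$v(s')$. A feasible $q$ gives a step density $w=q/P_i$ with
$\int f(w)\le\delta$ and $\int F^{-1}w=q^\top v$. Conversely, integrating any
density with $\int f(w)\le\delta$ over the intervals gives a $q$ with the same
objective, and this $q$ is feasible by Jensen's inequality. Decreasing
rearrangement of $w$ preserves $\int f(w)$ and does not increase $\int F^{-1}w$.
This proves the first claim. Applied to a two-point law, it gives
$h(p)=\sup_{w\in\cW}\int_0^pw$ for $p\le1$.

For $w\in\cW$, let $m(z)$ be the length of $\{w>z\}$. Then
$w(u)=\int_0^\infty\one\{u<m(z)\}\,dz$ almost everywhere, so
\[
\int_0^1F^{-1}w=\int_0^\infty L_G(m(z))\,dz,
\qquad
\int_0^\infty\min\{m(z),p_l\}\,dz=\int_0^{p_l\wedge1}w\le h(p_l).
\]
Integrate the hypothesis at $p=m(z)$ and take the infimum over $w$.
\end{proof}

\subsection{Stability of the Robust Target}

The next lemma converts shortfall errors into errors of the robust target.
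Part~(a) treats a uniform error. Part~(b) treats an error that is smaller at
levels below which little mass lies.

\begin{lemma}[Stability]
\label{lem:stability}
Let $G,\widetilde G\in\cG$, and let $F$ be the distribution function of $G$.
\begin{enumerate}
\item[(a)] If $\|G-\widetilde G\|_\infty\le T\zeta$, then
$|\sigma[G]-\sigma[\widetilde G]|\le Th(\zeta)$.
\item[(b)] Let $T=2^J$. Suppose that, for all $j$ and all $\ell\in\{1,2,4,\dots\}$,
\begin{equation}
G(j)\le\widetilde G(j)\le G(j)+\tfrac14\big(\sqrt{F(j+2\ell)}+1/\ell\big).
\label{eq:relative-band}
\end{equation}
Then $0\le\sigma[G]-\sigma[\widetilde G]\le8T\bar h(T^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), \eqref{eq:lorenz} gives $|L_G(p)-L_{\widetilde G}(p)|\le T\min\{p,\zeta\}$,
and Lemma~\ref{lem:representation} applies in both directions.

In (b), $L_{\widetilde G}\le L_G$ gives the first inequality. Fix $p\in(0,1]$ and
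a power of two $\ell$ with $1/(2\sqrt p)<\ell\le1/\sqrt p$. Put $j^*=F^{-1}(p)$
and $j=j^*-2\ell-1$. If $j<0$, then $L_G(p)\le pj^*\le2\sqrt p$. Otherwise
$F(j+2\ell)<p$ and $G(j)\le G(j^*)$, so
\[
L_{\widetilde G}(p)\ge pj-G(j)-\tfrac34\sqrt p
\ge L_G(p)-(2\ell+1)p-\tfrac34\sqrt p\ge L_G(p)-4\sqrt p .
\]
In both cases,
\[
L_G(p)-L_{\widetilde G}(p)\le\min\{Tp,4\sqrt p\}
\le8\sum_{l=0}^J2^l\min\{p,4^{-l}\}.
\]
For the last inequality, keep the term $J$ if $p\le4^{-J}$, and otherwise keep
the term $l$ with $4^{-l-1}<p\le4^{-l}$. Lemma~\ref{lem:representation} now gives
the bound $8\sum_{l=0}^J2^lh(4^{-l})\le8T\bar h(T^{-2})$.
\end{proof}

A regression estimate $g\in\R^{T+1}$ need not lie in $\cG$. Since $\cG$ contains
$0$ and is closed under pointwise suprema, it has a largest element below $g_+$.
We denote this element by $\Env(g)$. For $G\in\cG$,
\begin{equation}
G\le g\ \Rightarrow\ G\le\Env(g)\le g,
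\qquad\text{and}\qquad
\norm{\Env(g)-G}_\infty\le\norm{g-G}_\infty .
\label{eq:env}
\end{equation}
The second property holds because, with $c=\norm{g-G}_\infty$, the sequence
$(G-c)_+$ lies in $\cG$ and $(G-c)_+\le g_+\le G+c$.

\subsection{Approximation Class and Approximation Error}

The learner has one feature map $\phi(i)\in\R^d$ with $\norm{\phi(i)}_2\le1$. Its
entries may be signed. The only approximation error in this paper is
\begin{equation}
\EP=\max_{B\subseteq\cS}\ \min_{\theta\in\R^d}\ \max_i\,|P_i(B)-\phi(i)^\top\theta|\ \le1 .
\label{eq:EP}
\end{equation}
For each $B$, fix a minimizer $\theta^B$. We have $\EP=0$ exactly when the nominal
kernel is linear, that is, $P_i(s')=\phi(i)^\top\psi(s')$ for some unknown map
$\psi$. We then call the MDP linear.

\subsection{Data and Behavior-Chain Assumptions}

In the \emph{trajectory} setting, a fixed behavior policy generates a
state--action chain with kernel $P_b$, from an arbitrary initial state and
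without resets.

\begin{assumption}[Mixing and feature coverage]
\label{ass:chain}
The chain has a stationary law $\nu$ with
$\sum_i\nu_i\phi(i)\phi(i)^\top\succeq\mu I$ for some $\mu>0$. There is an integer
$\tau\ge1$ with $\max_i\|P_b^l(i,\cdot)-\nu\|_{\rm TV}\le\mu/2$ for all $l\ge\tau$.
\end{assumption}

Assumptions 1 and 2 of \cite{mandal} imply this condition, with $\tau$ equal to
the mixing time up to a factor $O(\log(2/\mu))$. Taking traces shows that
$\mu\le1/d$.

In the \emph{simulator} setting, the learner repeatedly chooses a pair $i$ and
receives an independent draw from $P_i$. Assumption~\ref{ass:chain} is not used.
By passing to their span, we assume that the features span $\R^d$.

\section{Blockwise Shortfall-Tracking Algorithm}
\label{sec:algorithm}

Let $\Delta=H/T$. Algorithm~\ref{alg:main} maintains a value function
$V_t=\Delta v_t$ with $v_t:\cS\to\{0,\dots,T\}$. It starts at $v_0\equiv T$. In
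each block, it lowers by one step every state whose estimated Bellman target is
below its current value. Write
\[
F_t(i,j)=P_i(v_t\le j),\qquad G_t(i,j)=\E_{S'\sim P_i}[(j-v_t(S'))_+],\qquad
B_{t,j}=\{s:v_{t+1}(s)<v_t(s)\le j\}.
\]
Since $(j-v_{t+1})_+-(j-v_t)_+=\one_{B_{t,j}}$, we have
\begin{equation}
G_0=0,\qquad G_{t+1}(i,j)=G_t(i,j)+P_i(B_{t,j}),\qquad F_t\le F_{t+1}.
\label{eq:increment}
\end{equation}
Each block estimates the increments in \eqref{eq:increment} by linear regression
on binary labels. All levels $j$ share the same transitions. The two settings
differ only in the regression and in an offset $b_t$.

\begin{algorithm}[t]
\caption{Robust Q-learning by shortfall tracking}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of blocks $T$. Set $\Delta=H/T$, $v_0\equiv T$, and
$\theta_{0,j}=0$ for $j=0,\dots,T$.
\FOR{$t=0,1,\dots,T$}
\STATE Define $\widehat G_t(i,j)=\phi(i)^\top\theta_{t,j}$ and
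$\widetilde G_t(i,\cdot)=\Env\big(\widehat G_t(i,\cdot)+b_t(i,\cdot)\big)$.
\STATE Define $\widehat Q_t(i)=r(i)+\gamma\Delta\,\sigma[\widetilde G_t(i,\cdot)]$.
If $t=T$, exit the loop.
\STATE Define $v_{t+1}(s)=v_t(s)-\one\{\max_a\widehat Q_t(s,a)<\Delta v_t(s)\}$.
\STATE From new transitions, compute $\vartheta_{t,j}$ for all $j$ by
\eqref{eq:reg-trajectory} or \eqref{eq:reg-simulator}.
\STATE $\theta_{t+1,j}\gets\theta_{t,j}+\vartheta_{t,j}$ for all $j$.
\ENDFOR
\STATE \textbf{Output:} $\widehat Q_T$ and a greedy policy $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\textbf{Trajectory regression.}
Set $b_t\equiv0$. Block $t$ reads the next $N$ transitions $(I_k,S_k')$,
$k=1,\dots,N$. With $\phi_k=\phi(I_k)$, a stepsize $\alpha$, and $\Gamma_0=I$, it
computes
\begin{equation}
g_k=\alpha\Gamma_{k-1}\phi_k,\qquad
\Gamma_k=\Gamma_{k-1}-g_k\phi_k^\top,\qquad
\vartheta_{t,j}=\sum_{k=1}^Ng_k\one\{S_k'\in B_{t,j}\}.
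\label{eq:reg-trajectory}
\end{equation}

\textbf{Simulator regression.}
Set $U_0\equiv T^{-2}$ and $b_t=\frac18\sqrt{U_t}$. Let $\mathcal D_t(i)$ be the
set of distribution functions on $\{0,\dots,T\}$ whose shortfall sequence $G$
satisfies $|G(j)-\widehat G_t(i,j)|\le b_t(i,j)$ for all $j$. Define
\begin{equation}
U_{t+1}(i,j)=\max\Big\{U_t(i,j),\ \max_{F\in\mathcal D_t(i)}F(j)\Big\},
\label{eq:U}
\end{equation}
where the inner maximum is omitted if $\mathcal D_t(i)$ is empty. Thus
$U_t(i,j)\in[T^{-2},1]$ is nondecreasing in both $t$ and $j$. Block $t$ selects a
multiset $\cC_t$ of pairs such that
\begin{equation}
\phi(i)^\top\Lambda_{t,j}^{-1}\phi(i)\le U_{t+1}(i,j)\quad\text{for all }i,j,
\qquad
\Lambda_{t,j}:=\sum_{z\in\cC_t}\frac{\phi(z)\phi(z)^\top}{U_{t+1}(z,j)} .
\label{eq:design}
\end{equation}
To build $\cC_t$, start from a fixed set of $d$ pairs whose features express every
$\phi(i)$ with coefficients in $[-2,2]$. A basis of maximal absolute determinant
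is such a barycentric spanner \cite{awerbuch}. Then, for $j=T,T-1,\dots,0$ in this
order, add pairs that violate \eqref{eq:design} at level $j$, one at a time,
until none remains.

The block queries each $z\in\cC_t$ exactly $M$ times. Let $\bar y_{z,j}$ be the
fraction of these successors that lie in $B_{t,j}$, and set
\begin{equation}
\vartheta_{t,j}=\Lambda_{t,j}^{-1}\sum_{z\in\cC_t}
\frac{\phi(z)\,\bar y_{z,j}}{U_{t+1}(z,j)} .
\label{eq:reg-simulator}
\end{equation}

\section{Main Results}
\label{sec:main}

The upper bounds hold for every $f$, every $\delta\ge0$, every $\gamma\in(0,1)$,
and every failure probability $\eta\in(0,1)$. They control
\[
\Err=\max\big\{\|\widehat Q_T-Q^*\|_\infty,\ \|V^{\widehat\pi}-V^*\|_\infty\big\}.
\]

\begin{theorem}[Single trajectory]
\label{thm:trajectory}
Suppose that Assumption~\ref{ass:chain} holds. Let $n=TN$ and
$\iota=\log(8dn^2/\eta)$, and suppose that $N\ge64\tau\iota/\mu$. Run
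Algorithm~\ref{alg:main} with \eqref{eq:reg-trajectory} and
$\alpha=32\iota/(\mu N)$. With probability at least $1-\eta$,
\begin{equation}
\Err\le4H^2h(\zeta_n)+\frac{2H^2}{T},
\qquad
\zeta_n:=\underbrace{5\iota\sqrt{\frac{d}{\mu n}}}_{\text{statistical error}}
+\underbrace{7\EP\sqrt{\frac{\iota}{\mu}}}_{\text{nominal misspecification}} .
\label{eq:main-trajectory}
\end{equation}
\end{theorem}

The choice $T\asymp\sqrt{\mu n/d}$ makes the term $2H^2/T$ of no larger order
than the first. It is admissible once $n\gtrsim d/\mu+\tau^2\iota^2/(d\mu)$.

\begin{theorem}[Simulator]
\label{thm:simulator}
Suppose that $\EP=0$ and that $T$ is a power of two. Put
\[
K=\lceil2d\log_2(16dT^2)\rceil,\qquad\kappa=2T\sqrt{dK},\qquad
M=\big\lceil5000\,T\big((d+2)\log(5\kappa)+\log(1/\eta)\big)\big\rceil .
\]
Algorithm~\ref{alg:main} with \eqref{eq:reg-simulator} makes at most
$TKM=\widetilde O(d^2T^2)$ queries. With probability at least $1-\eta$,
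\begin{equation}
\Err\le34H^2\,\bar h(T^{-2}).
\label{eq:main-simulator}
\end{equation}
\end{theorem}

In terms of the number $n$ of queries, this is
$O(H^2\bar h(\widetilde O(d^2/n)))$.

\begin{theorem}[Lower bounds]
\label{thm:lower}
There is a universal $c>0$ with the following property. Fix $f$, $\delta\ge0$,
$\gamma\in[1/2,1)$, $d\ge10$, and $n\ge1$. Consider any learner that knows the
features and rewards, observes $n$ transitions, and returns a stationary policy
$\widehat\pi$. Write $\mathcal L=\E\|V^*-V^{\widehat\pi}\|_\infty$. In each case
below, the stated bound holds on some linear MDP of dimension at most $d$.
\begin{enumerate}
\item[(a)] \emph{Single trajectory.} Let $0<\mu\le1/(6d)$ satisfy
$h(1-3d\mu)\ge\gamma$. For a known behavior policy whose chain is irreducible and
aperiodic and satisfies Assumption~\ref{ass:chain} with $\tau=O(\log(1/\mu))$,
\[
\mathcal L\ge c\min\big\{H,\ H^2h\big(\sqrt{d/(\mu n)}\big)\big\}.
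\]
\item[(b)] \emph{Adaptive simulator queries.}
\[
\mathcal L\ge\frac{c}{\log\log d}\min\big\{H,\ H^2h(d^2/n)\big\}.
\]
\item[(c)] \emph{Simulator queries chosen in advance.} If $d\ge16\log(2n)+3$, then
\[
\mathcal L\ge c\min\big\{H,\ H^2h(d/\sqrt n)\big\}.
\]
\end{enumerate}
\end{theorem}

For every uncertainty set, the conditions on $\mu$ in (a) hold whenever
$\mu\le(1-\gamma)/(3d)$. For the $\chi^2$ ball with $\delta\ge1$, we have
$h(1/2)=1$, so they hold for all $\mu\le1/(6d)$. Up to a constant, this is the
entire possible range.

\begin{corollary}[Sample complexity for $\chi^2$ uncertainty]
\label{cor:chi}
In a linear MDP, for $\epsilon\le H$, Algorithm~\ref{alg:main} achieves
$\E[\Err]\le\epsilon$ with
\[
\widetilde O\!\left(\frac d\mu\Big(\frac{H^4}{\epsilon^2}
+\frac{\delta^2H^8}{\epsilon^4}\Big)+\frac{\tau H^2}{\mu\epsilon}\right)
\text{ trajectory transitions},\qquad\text{or}\qquad
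\widetilde O\!\left(\frac{d^2(1+\delta)H^4}{\epsilon^2}\right)
\text{ simulator queries}.
\]
Conversely, under the conditions of Theorem~\ref{thm:lower}, let
$\epsilon\le c'H/\log\log d$ for a small universal $c'>0$. A learner with
$\mathcal L\le\epsilon$ on every instance needs
\[
\Omega\!\left(\frac d\mu\Big(\frac{H^4}{\epsilon^2}
+\frac{\delta^2H^8}{\epsilon^4}\Big)\right)\text{ trajectory transitions},
\qquad\text{or}\qquad
\widetilde\Omega\!\left(\frac{d^2\delta H^4}{\epsilon^2}\right)
\text{ simulator queries}.
\]
If its queries are chosen in advance, it needs
$\Omega(\min\{e^{d/16},\,d^2\delta^2H^8/\epsilon^4\})$ of them.
\end{corollary}

\begin{proof}
For a trajectory, take $T=\lceil4H^2/\epsilon\rceil$ and an admissible $N$ with
$\zeta_n\le\min\{\epsilon/(16H^2),\epsilon^2/(256\delta H^4)\}$. By
\eqref{eq:h-chi}, the right-hand side of \eqref{eq:main-trajectory} is at most
$\epsilon$. For a simulator, \eqref{eq:h-chi} gives
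$\bar h(T^{-2})\le(2+\log_2T)\sqrt{1+\delta}/T$, so
$T=\widetilde O(\sqrt{1+\delta}\,H^2/\epsilon)$ suffices. Since $\Err\le H$
always, using accuracy $\epsilon/2$ and $\eta=\epsilon/(2H)$ bounds the
expectation. The lower bounds follow by substituting \eqref{eq:h-chi} into
Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}[Other divergences]
Fix $\delta>0$. For the Cressie--Read ball of order $k\in(1,2)$, with
$k_*=k/(k-1)$, the same substitution gives the matching rates
$\widetilde\Theta(d\mu^{-1}(H^2/\epsilon)^{2k_*})$ for a trajectory and
$\widetilde\Theta(d^2(H^2/\epsilon)^{k_*})$ for a simulator. For the KL ball, the
worst-case error decays only as $1/\log n$ in both settings.
\end{remark}

\subsection{Interpreting the Approximation Requirement}
\label{sec:interpret}

The error $\EP$ does not depend on the reward, the discount factor, or the
uncertainty set. It can vanish when every linear Q-function is far from $Q^*$.
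Let $\cS=\{0,1\}$ and $\cA=\{0,\frac12,1\}$. State $0$ is absorbing, and action
$a$ moves state $1$ to state $0$ with probability $a$. Take $\phi(i)=P_i\in\R^2$
and $r(i)=P_i(1)$, so that $\EP=0$. For the $\chi^2$ ball with $\delta\ge1$,
\[
Q^*(1,0)=H,\qquad Q^*(1,\tfrac12)=\tfrac12,\qquad Q^*(1,1)=0 .
\]
A linear function of $\phi(1,a)$ is affine in $a$. It therefore misses one of
these values by at least $(H-1)/4$, even after clipping to $[-H,H]$. The output
of \cite{mandal} with these Q-features has at least this error for any trajectory
length, whereas the error of Algorithm~\ref{alg:main} tends to zero.

\section{Finite-Time Analysis}
\label{sec:analysis}

Propositions~\ref{prop:trajectory} and~\ref{prop:simulator} bound the shortfall
error in the two settings. Lemma~\ref{lem:stability} turns these bounds into
bounds on the robust target, and Lemma~\ref{lem:outer} propagates the result
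across blocks.

\subsection{Shortfall error along one trajectory}

\begin{lemma}[Predictable gains]
\label{lem:gains}
Suppose that Assumption~\ref{ass:chain} holds, $2\alpha\tau\le1$, and $N\ge2\tau$.
In every block and for every unit vector $u$,
\[
\sum_{k=1}^Ng_k\phi_k^\top=I-\Gamma_N,\qquad
\sum_{k=1}^N(u^\top g_k)^2\le\alpha,\qquad
\E\norm{\Gamma_N}_F^2\le d\,e^{-\alpha\mu N/32}.
\]
\end{lemma}

\begin{proof}
The first identity telescopes. Put $u_k=\Gamma_k^\top u$ and
$a_k=\phi_k^\top u_{k-1}$. Then $u^\top g_k=\alpha a_k$ and
$u_k=u_{k-1}-\alpha a_k\phi_k$. Since $\alpha\norm{\phi_k}_2^2\le1$,
\begin{equation}
\norm{u_k}_2^2\le\norm{u_{k-1}}_2^2-\alpha a_k^2 .
\label{eq:energy}
\end{equation}
Summing \eqref{eq:energy} proves the second claim.

For the third, fix $u$ and a window $W=\{k_0+1,\dots,k_0+2\tau\}$. For $k\in W$,
we have $|\phi_k^\top u_{k_0}|\le|a_k|+\alpha\sum_{l\in W}|a_l|$. The triangle and
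Cauchy--Schwarz inequalities give
\[
\sum_{k\in W}(\phi_k^\top u_{k_0})^2\le(1+2\alpha\tau)^2\sum_{k\in W}a_k^2
\le4\sum_{k\in W}a_k^2 .
\]
Condition on the history through $I_{k_0+1}$, which determines $u_{k_0}$. By
Assumption~\ref{ass:chain}, each of the last $\tau$ terms on the left has
conditional mean at least $(\mu/2)\norm{u_{k_0}}_2^2$. With \eqref{eq:energy},
this yields
$\E\norm{u_{k_0+2\tau}}_2^2\le(1-\alpha\tau\mu/8)\E\norm{u_{k_0}}_2^2$.
The block contains at least $N/(4\tau)$ disjoint windows, so
$\E\norm{u_N}_2^2\le e^{-\alpha\mu N/32}$. Sum over an orthonormal basis.
\end{proof}

\begin{proposition}[Uniform shortfall error]
\label{prop:trajectory}
Under the conditions of Theorem~\ref{thm:trajectory}, with probability at least
$1-\eta$, we have $|\widehat G_t(i,j)-G_t(i,j)|\le T\zeta_n$ for all $t\le T$,
$i$, and $j$.
\end{proposition}

\begin{proof}
The choices of $N$ and $\alpha$ satisfy the conditions of Lemma~\ref{lem:gains}.
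The set $B=B_{t,j}$ is determined before block $t$ begins. Write
\[
\one\{S_k'\in B\}=\phi_k^\top\theta^B+c_k+\xi_k,\qquad
\xi_k=\one\{S_k'\in B\}-P_{I_k}(B),\qquad|c_k|\le\EP .
\]
By Lemma~\ref{lem:gains},
\begin{equation}
\vartheta_{t,j}-\theta^B=-\Gamma_N\theta^B+\sum_kg_kc_k+\sum_kg_k\xi_k .
\label{eq:decomposition}
\end{equation}
We bound the sum of each term over any initial segment of blocks.

For the first term, $|\phi(i)^\top\theta^B|\le2$ for all $i$, so
$\|\theta^B\|_2\le2/\sqrt\mu$. Each block has
$\E\norm{\Gamma_N}_F^2\le de^{-\iota}$. By Markov's inequality, with probability
at least $1-\eta/2$, the average of $\norm{\Gamma_N}_F^2$ over the $T$ blocks is
at most $2de^{-\iota}/\eta=1/(4n^2)$. The norms of the first terms then sum to at
most $T/(n\sqrt\mu)$.

By Lemma~\ref{lem:gains} and Cauchy--Schwarz, the second term has norm at most
$\EP\sqrt{\alpha N}=\EP\sqrt{32\iota/\mu}$ in each block.

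For the third term, fix $j$ and a coordinate vector $u$. Given the history through
$I_k$, the gain $g_k$ is known, and $\xi_k$ is centered and lies in an interval of
length one. The increments $(u^\top g_k)\xi_k$ therefore form a martingale across
all blocks, and their squared coefficients sum to at most $T\alpha$. By the
maximal Azuma--Hoeffding inequality, this martingale ever exceeds
$\sqrt{T\alpha\iota/2}$ in absolute value with probability at most $2e^{-\iota}$.
A union bound over coordinates and levels costs $2d(T+1)e^{-\iota}\le\eta/2$.
Outside this event, the accumulated third term has norm at most
$\sqrt{dT\alpha\iota/2}=4T\iota\sqrt{d/(\mu n)}$.

Finally, \eqref{eq:increment} shows that $G_t(i,j)$ is within $T\EP$ of
$\phi(i)^\top\sum_{t'<t}\theta^{B_{t',j}}$. The four bounds add up to at most
$T\zeta_n$.
\end{proof}

\subsection{Shortfall error with a simulator}

The quantities $\widehat G_t$ and the condition \eqref{eq:design} are invariant
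under invertible linear changes of the features. In this subsection, we use
coordinates in which the spanner is the standard basis, so that
$\norm{\phi(i)}_2^2\le4d$.

A separate design for each level would multiply the number of queries by $T$.
Monotonicity of the weights avoids this factor.

\begin{lemma}[One design for all levels]
\label{lem:design}
The construction of $\cC_t$ stops with $|\cC_t|\le K$ and satisfies
\eqref{eq:design}. Moreover, $I\preceq\Lambda_{t,j}\preceq\kappa^2I$ for all $j$.
\end{lemma}

\begin{proof}
Follow the determinant of $\Lambda_{t,j}$ at the level $j$ being processed. It is
initially at least $1$, because $U_{t+1}\le1$. Adding a violating pair $i$
multiplies it by $1+\phi(i)^\top\Lambda_{t,j}^{-1}\phi(i)/U_{t+1}(i,j)>2$. Passing
from $j$ to $j-1$ does not decrease it, because
$U_{t+1}(\cdot,j-1)\le U_{t+1}(\cdot,j)$. Hence, when the multiset has $xd$
elements,
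\[
2^{xd-d}\le\det\Lambda_{t,j}\le(\operatorname{tr}\Lambda_{t,j}/d)^d\le(4xdT^2)^d .
\]
Since $\log_2x\le x/2+1$, this gives $x\le2\log_2(16dT^2)$. Later additions only
increase the matrices at completed levels, so \eqref{eq:design} holds at the end.
The spanner gives $\Lambda_{t,j}\succeq I$, and
$\operatorname{tr}\Lambda_{t,j}\le4dKT^2=\kappa^2$.
\end{proof}

Let $\Omega_t$ be the event that
$|\widehat G_{t'}(i,j)-G_{t'}(i,j)|\le b_{t'}(i,j)$ for all $t'\le t$, $i$, and
$j$.

\begin{proposition}[Weighted shortfall error]
\label{prop:simulator}
Under the conditions of Theorem~\ref{thm:simulator}, $\Pr(\Omega_T)\ge1-\eta$.
\end{proposition}

\begin{proof}
The event $\Omega_0$ is sure, and $\Omega_t$ is determined before the queries of
block $t$. On $\Omega_t$, we have $F_t(i,\cdot)\in\mathcal D_t(i)$, so
\begin{equation}
P_i(B_{t,j})\le F_t(i,j)\le U_{t+1}(i,j).
\label{eq:variance}
\end{equation}
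For $1\le t\le T$, define a stopped error and a random norm by
\[
X_{t,j}=\sum_{t'<t}\one_{\Omega_{t'}}\big(\vartheta_{t',j}-\theta^{B_{t',j}}\big),
\qquad
\norm{u}_{t,j}=\max_{t'<t}\big(u^\top\Lambda_{t',j}^{-1}u\big)^{1/2}.
\]
Lemma~\ref{lem:design} gives $\norm{u}_2/\kappa\le\norm{u}_{t,j}\le\norm{u}_2$.

Fix a unit vector $u$, a level $j$, and a scale $\lambda=2^{-l}$ with integer
$0\le l\le\log_2\kappa$. To a query at $z$ in block $t$ that returns $S'$, assign
the martingale increment
\[
\one\big\{\Omega_t,\ u^\top\Lambda_{t,j}^{-1}u\le\lambda^2\big\}\,
\frac{u^\top\Lambda_{t,j}^{-1}\phi(z)}{M\,U_{t+1}(z,j)}
\big(\one\{S'\in B_{t,j}\}-P_z(B_{t,j})\big).
\]
By Cauchy--Schwarz and \eqref{eq:design}, its absolute value is at most
$\lambda/(M\sqrt{U_{t+1}(z,j)})\le\lambda T/M$. By \eqref{eq:variance}, the
conditional variances in a block where the indicator equals one sum to at most
\[
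\frac1M\sum_{z\in\cC_t}\frac{(u^\top\Lambda_{t,j}^{-1}\phi(z))^2}{U_{t+1}(z,j)}
=\frac{u^\top\Lambda_{t,j}^{-1}u}{M}\le\frac{\lambda^2}{M}.
\]
Freedman's inequality \cite{freedman} states that a martingale with increments
bounded by $b$ and predictable variation at most $v$ ever exceeds $x$ in absolute
value with probability at most $2\exp(-x^2/(2v+2bx))$. With $b=\lambda T/M$,
$v=\lambda^2T/M$, and $x=\lambda/48$, this probability is at most
$2e^{-M/(5000T)}$.

Take a union bound over $j$, over $\lambda$, and over $u$ in a $1/(2\kappa)$-net
of the unit sphere with at most $(1+4\kappa)^d$ points. The failure probability
is at most $(5\kappa)^{d+2}e^{-M/(5000T)}\le\eta$. Assume that no failure occurs.

Given $t$, $j$, and a net point $u$, choose $\lambda$ with
$\norm{u}_{t,j}\le\lambda<2\norm{u}_{t,j}$. Since $\EP=0$, the corresponding
martingale equals $u^\top X_{t,j}$ at the end of block $t-1$. Hence
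$|u^\top X_{t,j}|\le\norm{u}_{t,j}/24$.

Let $R=\sup_{u\ne0}|u^\top X_{t,j}|/\norm{u}_{t,j}$. Every unit vector $u$ has a
net point $u'$ with $\norm{u-u'}_{t,j}\le1/(2\kappa)\le\norm{u}_{t,j}/2$.
Therefore $R\le\frac32\cdot\frac1{24}+\frac R2$, that is, $R\le1/8$. By
\eqref{eq:design} and monotonicity of $U_t$ in $t$, we have
$\norm{\phi(i)}_{t,j}^2\le U_t(i,j)$. On $\Omega_{t-1}$, it follows that
\[
|\widehat G_t(i,j)-G_t(i,j)|=|\phi(i)^\top X_{t,j}|\le\tfrac18\sqrt{U_t(i,j)}=b_t(i,j).
\]
Thus $\Omega_{t-1}$ implies $\Omega_t$, and induction completes the proof.
\end{proof}

The widths $b_t$ determine $U_{t+1}$, which in turn determines $b_{t+1}$. The next
lemma shows that this feedback does not inflate the widths.

\begin{lemma}[Control of the weights]
\label{lem:weights}
On $\Omega_T$, for all $t\le T$, $i$, $j$, and $\ell\in\{1,2,4,\dots\}$,
\begin{equation}
\sqrt{U_t(i,j)}\le\sqrt{F_t(i,j+2\ell)}+1/\ell .
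\label{eq:weights}
\end{equation}
\end{lemma}

\begin{proof}
Suppress $i$. If $\ell=1$ or $j+2\ell\ge T$, the right-hand side is at least $1$,
and the claim holds. Assume otherwise. Then $\ell\le T$, which proves the case
$t=0$.

Suppose that \eqref{eq:weights} holds at $t$ for all $j$ and $\ell$. Put
$x=F_t(j+2\ell)$, and let $F\in\mathcal D_t$ have shortfall sequence $G$. Both $G$
and $G_t$ are within $b_t$ of $\widehat G_t$, and $b_t$ is nondecreasing in $j$.
Hence
\[
\ell F(j)\le G(j+\ell)-G(j)\le G_t(j+\ell)-G_t(j)+4b_t(j+\ell)
\le\ell x+\tfrac12\sqrt{U_t(j+\ell)} .
\]
The induction hypothesis at $(j+\ell,\ell/2)$ gives
$\sqrt{U_t(j+\ell)}\le\sqrt x+2/\ell$. Therefore
\[
F(j)\le x+\frac{\sqrt x}{2\ell}+\frac1{\ell^2}\le\big(\sqrt x+1/\ell\big)^2 .
\]
The same bound holds for $U_t(j)$ by hypothesis, and thus for $U_{t+1}(j)$ by
\eqref{eq:U}. Finally, $x\le F_{t+1}(j+2\ell)$.
\end{proof}

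\subsection{Across-block descent and proofs of Theorems~\ref{thm:trajectory}
and~\ref{thm:simulator}}

\begin{lemma}[Outer recursion]
\label{lem:outer}
If $|\widehat Q_t(i)-r(i)-\gamma\sigma_i(V_t)|\le\varepsilon_0$ for all $i$ and
all $t\le T$, then $\Err\le H(4\varepsilon_0+2\Delta)$.
\end{lemma}

\begin{proof}
Let $\rho_t=V_t-\cT V_t$. Since $V_0\equiv H$, we have
$\rho_0(s)=1-\max_ar(s,a)\in[0,1]$. Since $V_t-\Delta\le V_{t+1}\le V_t$, we have
$0\le\cT V_t-\cT V_{t+1}\le\gamma\Delta$. Also, $(1-\gamma)\Delta=1/T$. There are
two cases at each state $s$:
\begin{align*}
s\text{ is lowered:}\quad&\rho_t(s)>-\varepsilon_0,
&\rho_t(s)-\Delta&\le\rho_{t+1}(s)\le\rho_t(s)-1/T;\\
s\text{ is not lowered:}\quad&\rho_t(s)\le\varepsilon_0,
&\rho_t(s)&\le\rho_{t+1}(s)\le\rho_t(s)+\gamma\Delta .
\end{align*}
By induction,
$-\varepsilon_0-\Delta\le\rho_t\le\max\{1-t/T,\ \varepsilon_0+\Delta\}$. Thus
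$\norm{\rho_T}_\infty\le\varepsilon_0+\Delta$, and contraction gives
$\norm{V_T-V^*}_\infty\le H(\varepsilon_0+\Delta)$. Consequently,
\[
\|\widehat Q_T-Q^*\|_\infty\le\varepsilon_0+\gamma H(\varepsilon_0+\Delta)
\le H(\varepsilon_0+\Delta).
\]
The greedy policy satisfies
$\|\cT^{\widehat\pi}V_T-\cT V_T\|_\infty\le2\varepsilon_0$. Contraction of
$\cT^{\widehat\pi}$ gives
$\|V^{\widehat\pi}-V_T\|_\infty\le H(3\varepsilon_0+\Delta)$, and the triangle
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trajectory}]
By Lemma~\ref{lem:representation}, $\sigma_i(V_t)=\Delta\sigma[G_t(i,\cdot)]$. On
the event of Proposition~\ref{prop:trajectory}, \eqref{eq:env} gives
$\|\widetilde G_t(i,\cdot)-G_t(i,\cdot)\|_\infty\le T\zeta_n$. By
Lemma~\ref{lem:stability}(a), Lemma~\ref{lem:outer} applies with
$\varepsilon_0=Hh(\zeta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulator}]
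Lemma~\ref{lem:design} bounds the number of queries. On $\Omega_T$,
\eqref{eq:env} gives $G_t\le\widetilde G_t\le G_t+\frac14\sqrt{U_t}$, and
Lemma~\ref{lem:weights} then gives \eqref{eq:relative-band}. By
Lemma~\ref{lem:stability}(b), Lemma~\ref{lem:outer} applies with
$\varepsilon_0=8H\bar h(T^{-2})$. The term $l=\log_2T$ of $\bar h(T^{-2})$ equals
$1/T$, so $\Delta\le H\bar h(T^{-2})$. This proves \eqref{eq:main-simulator}.
\end{proof}

\section{Lower-Bound Analysis}
\label{sec:lower}

\subsection{A two-state family}

Let $m=d-3$, $\cS=\{0,1\}$, $\cA=\{0,1,2\}\times\{\pm1\}^m$, and $r(s,a)=s$. An
instance is indexed by $\omega\in\{\pm1\}^m$. Let
$\Ham(y,\omega)=\frac12-\frac{y^\top\omega}{2m}$ be the normalized Hamming
distance, and define
\begin{equation}
P_0(0\mid1,(x,y))=\frac x4+p_0+\zeta\Ham(y,\omega),\qquad P_0(1\mid0,a)=\beta .
\label{eq:family}
\end{equation}
Here $p_0,\zeta\ge0$, $p_0+\zeta\le1/4$, and $\beta':=1-h(1-\beta)\le1-\gamma$. We
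call the first probability in \eqref{eq:family} the \emph{hazard} of the action.
The kernel and the reward are linear in
\[
\phi(0,a)=(1,0,0,0),\qquad
\phi(1,(x,y))=\tfrac1{\sqrt3}\big(0,\,1,\,x-1,\,y/\sqrt m\big).
\]
Put
\[
\varphi(q)=\frac{\gamma q}{1-\gamma+\gamma\beta'+\gamma q},\qquad\Psi=\varphi\circ h .
\]
The function $\varphi$ is increasing and concave, and $\Psi(0)=0$. Since
$\gamma\ge1/2$,
\begin{equation}
\Psi(p)\ge\frac{Hh(p)}{4+Hh(p)}\ge\frac15\min\{1,Hh(p)\}.
\label{eq:Psi}
\end{equation}

\begin{lemma}[Reduction to testing]
\label{lem:assouad}
Suppose that the laws of the data are within total variation $1/2$ whenever two
indices $\omega$ differ in one coordinate. Then, for uniformly random $\omega$,
\[
\E[V^*(1)-V^{\widehat\pi}(1)]\ge\tfrac H4\big(\Psi(p_0+\zeta)-\Psi(p_0)\big).
\]
\end{lemma}

\begin{proof}
For a stationary policy $\pi$, let $q$ be the average of $h(\text{hazard})$ under
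$\pi(\cdot\mid1)$. When $V(1)\ge V(0)$, the worst-case kernel leaves state $1$
with probability $q$ and state $0$ with probability $\beta'$. The resulting linear
equations have the solution
\[
V(1)-V(0)=(1-\gamma+\gamma\beta'+\gamma q)^{-1}>0,\qquad V(1)=H(1-\varphi(q)).
\]
This solution is therefore $V^\pi$. In particular, $V^*(1)=H(1-\Psi(p_0))$.

Let $D$ be the average of $\Ham(y,\omega)$ under $\widehat\pi(\cdot\mid1)$.
Monotonicity and concavity of $h$ give $q\ge(1-D)h(p_0)+D\,h(p_0+\zeta)$. The same
properties of $\varphi$ then give
\[
V^*(1)-V^{\widehat\pi}(1)\ge HD\big(\Psi(p_0+\zeta)-\Psi(p_0)\big).
\]
Draw $y$ from $\widehat\pi(\cdot\mid1)$. Given the other coordinates of $\omega$,
the sign $y_l$ is a test between two laws at total variation at most $1/2$. It
errs with probability at least $1/4$. Hence $\E D\ge1/4$, as in Assouad's lemma
\cite{tsybakov}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

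We use
$\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$. Flipping
one coordinate of $\omega$ changes each hazard by $\zeta/m$. In each part, the
stated bound follows from Lemma~\ref{lem:assouad} and \eqref{eq:Psi}, together
with $h(cp)\ge c\,h(p)$ for $c\le1$ and $h(1/4)\ge1/4$.

\begin{proof}[Proof of (a)]
Take $p_0=0$, $\beta=3m\mu\le1/2$, and $\zeta=\min\{1/4,\sqrt{m/(512\mu n)}\}$.
The hypothesis on $\mu$ gives $\beta'\le1-\gamma$. Start the chain at state $0$.
At both states, the behavior policy draws $y$ uniformly. Independently, it draws
$x=0$ with probability $1/(4n)$, and otherwise draws $x$ uniformly from $\{1,2\}$.

The chain is irreducible and aperiodic, and its mean hazard $\bar p$ lies in
$[1/4,1/2]$. The state chain has second eigenvalue $1-\beta-\bar p\in[0,3/4]$, so
$\tau=O(\log(1/\mu))$. The stationary masses of states $0$ and $1$ are at least
$1/3$ and $\beta$, respectively. The second-moment matrix of $(1,x-1)$ has
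smallest eigenvalue at least $\frac34\cdot\frac{3-\sqrt5}4>\frac17\ge\frac1m$. The
feature Gram matrix is block diagonal, and hence it is at least
$\frac{\beta}{3m}I=\mu I$. This verifies Assumption~\ref{ass:chain}.

The event that $x=0$ is ever drawn has probability at most $1/4$, the same for
every $\omega$. Condition on its complement. All hazards encountered then lie in
$[1/4,3/4]$. By induction, state $1$ has probability at most $4\beta$ at every
time. For neighboring indices, the chain rule bounds the KL divergence between the
conditional laws by
\[
n\cdot4\beta\cdot\frac{16}3\cdot\frac{\zeta^2}{m^2}=\frac{64n\mu\zeta^2}{m}\le\frac18 .
\]
By Pinsker's inequality, the unconditional laws are within total variation
$1/4+1/4$. Lemma~\ref{lem:assouad} gives a loss of at least $H\Psi(\zeta)/4$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\beta=0$, and put $\lambda=(\zeta/m)^2/(p_0+\zeta/m)$. Under neighboring
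indices, a query at state $1$ has hazards $p$ and $p'=p+\zeta/m$ in $[p_0,3/4]$.
Both $(\sqrt{p'}-\sqrt p)^2$ and $(\sqrt{1-p}-\sqrt{1-p'})^2$ are at most
$\lambda$. Every query therefore has Hellinger affinity at least $1-\lambda$.
Conditioning on the past shows that the transcripts of $n$ adaptive queries have
affinity at least $(1-\lambda)^n$. Their total variation is at most
$\sqrt{1-(1-\lambda)^{2n}}\le\sqrt{2n\lambda}$. Thus Lemma~\ref{lem:assouad}
applies whenever $\lambda\le1/(8n)$.

Let $z=\min\{1/2,m^2/(8n)\}$ and $l_*=\lceil\log_2\log_2m\rceil$. Define
$z_l=2^{-2^l}z$ for $0\le l\le l_*$, and $z_{l_*+1}=0$. For each $l\le l_*$,
consider $p_0=z_{l+1}$ and $\zeta=z_l-z_{l+1}$. If $l<l_*$, then
$\lambda\le z_l^2/(m^2z_{l+1})=z/m^2$. If $l=l_*$, then
$\lambda=z_{l_*}/m\le z/m^2$. All these choices are therefore admissible. Their
gaps $\Psi(z_l)-\Psi(z_{l+1})$ sum to $\Psi(z/2)$, so one of them gives a loss of
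at least $H\Psi(z/2)/(4(l_*+1))$.
\end{proof}

\begin{proof}[Proof of (c)]
Now take $m=\lfloor(d-2)/2\rfloor\ge8\log(2n)$, $\beta=p_0=0$, and
$\zeta=\min\{1/4,m/\sqrt{20n}\}$. Let $x$ range over $\{\pm1\}^m$, and replace
$x/4$ in \eqref{eq:family} by $\Ham(x,\omega')/2$, where $\omega'$ is a second,
independent uniform index. The MDP is linear with
$\phi(1,(x,y))=(0,1,x/\sqrt m,y/\sqrt m)/\sqrt3$. For each fixed $\omega'$, the
smallest hazard is still $0$, and the proof of Lemma~\ref{lem:assouad} is
unchanged.

The list of queries is independent of $(\omega,\omega')$. By Hoeffding's
inequality, each queried $x$ has $\Ham(x,\omega')<1/4$ with probability at most
$e^{-m/8}\le1/(2n)$. With probability at least $1/2$, no queried $x$ does. Condition
on such a list and such an $\omega'$; the index $\omega$ remains uniform. Every
queried hazard lies in $[1/8,3/4]$, so neighboring indices have KL divergence at
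most $10n\zeta^2/m^2\le1/2$. Pinsker's inequality and Lemma~\ref{lem:assouad}
apply, and the unconditional loss is at least $H\Psi(\zeta)/8$.
\end{proof}

\section{Implementation and Representation Tradeoffs}
\label{sec:implementation}

The trajectory algorithm stores the vectors $\theta_{t,j}$ and one $d\times d$
matrix, or $O(dT^2+d^2)$ numbers, and $T=O(H^2/\epsilon)$ suffices. It evaluates
$v_t(s)$ only at observed states, by repeating the comparisons in
Algorithm~\ref{alg:main} at $s$. Computing $\Env$ is a one-dimensional convex-hull
problem, and computing $\sigma[G]$ is a convex program in $T+1$ variables. The
algorithm solves $O(nT|\cA|)$ such programs, and none of its work scales with
$|\cS|$. Solving them to additive accuracy $1$ by a deterministic method adds at
most $\Delta$ to $\varepsilon_0$ in Lemma~\ref{lem:outer}. The final policy is
described by $d(T+1)$ numbers.

If the reward is deterministic, linear in $\phi$, and observed along the
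trajectory, one preliminary block recovers it exactly with high probability.
Indeed, if the features in a block fail to span $\R^d$, then
$\norm{\Gamma_N}_F\ge1$. By Lemma~\ref{lem:gains}, this has probability at most
$de^{-\iota}$.

The simulator algorithm evaluates \eqref{eq:U} by linear programming. It must also
search for pairs that violate \eqref{eq:design}. By enumeration, this takes time
polynomial in $|\cS||\cA|$, although it uses no samples.

\section{Limitations}

The requirement that $\EP$ be small is not implied by the representation
conditions of \cite{mandal}, so their theorem covers some problems that ours does
not. The lower bounds are worst-case statements over features and behavior
policies, and their dependence on $d$ uses exponentially many actions. Particular
instances, including tabular ones, admit faster rates. The simulator bounds match
when $\bar h$ is comparable to $h$. We have not determined the optimal simulator
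rate for $\chi^2$ radii tending to zero or for sets with $h(p)\ll\sqrt p$.
Theorem~\ref{thm:simulator} assumes exact linearity. We have not optimized
constants or run experiments, and we do not treat learned features or exploration
without coverage.

\section{Conclusion}

A linear nominal kernel is enough for model-free robust learning under standard
$(s,a)$-rectangular $\chi^2$ uncertainty. The algorithm tracks shortfalls, which
are linear, and never approximates the robust Q-function or its dual variables
linearly. From one trajectory, the minimax error for a general $f$-divergence is
set by how far the adversary can amplify a probability at the regression noise
level. For $\chi^2$ balls, this gives sample complexity of order $\epsilon^{-4}$,
and adaptive simulator queries reduce it to the optimal order $\epsilon^{-2}$.

\end{document}
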